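# SECOND EPI-DERIVATIVES OF CONVEX FUNCTIONS AND SADDLE FUNCTIONS BY WAY OF EULER'S IDENTITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that a closed proper convex function on $\mathbb R^n$ is twice epi-differentiable exactly when its subgradient multifunction is proto-differentiable. A short proof is given here directly from the definitions. The upper and lower epi-limits of the second-order difference quotients are both homogeneous of degree two, so Euler's identity makes them agree wherever they share a subgradient. A quadratic penalty extends the agreement to all points. Attouch's theorem is not used, and no subdifferential is integrated. Rockafellar's companion theorems on second derivatives of conjugate functions and of closed proper saddle functions are then deduced, again in finite dimensions.

**Keywords:** epi-derivatives, proto-derivatives, Euler's identity, subgradients, conjugate functions, saddle functions

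## 1. Introduction

A nonsmooth convex function can be differentiated twice in two natural ways. One can take the epi-limit of its second-order difference quotients [1], or the graphical limit of the first-order difference quotients of its subdifferential [2]. The central result of Rockafellar [3, Theorem 2.2] is that either limit exists if the other does, and that subdifferentiation carries one to the other. The same paper draws the consequences for conjugate functions and saddle functions.

The proof in [3] rests on Attouch's theorem [4, Theorem 3.66], which relates epi-convergence of arbitrary sequences of closed proper convex functions to graphical convergence of their subdifferentials. The difficulty there lies in recovering function values from subgradients. This requires some form of integration, for instance of the gradients of Moreau envelopes; see Rockafellar and Wets [5, Theorem 12.35]. For saddle functions, [3] also needs the convergence theory of Azé, Attouch and Wets [6]. Infinite-dimensional versions of the convex result were obtained by Do [7] and by Borwein and Noll [8].

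The earlier work closest to ours is that of Christof and Wachsmuth [9], who already dispense with Attouch's theorem. In a setting that allows infinite dimensions and nonconvexity, they characterize twice epi-differentiability by the directional differentiability of solutions to variational inequalities. In [9, Theorem 2.7] they evaluate the *lower* epi-limit by Euler's identity. They then control upper limits by a separate argument, which compares difference quotients at two scales and runs an induction to obtain bounds with factors $(m+1)/m$. Further work leads to the equivalence in [9, Theorem 4.1].

Our simplification is to treat the *upper* epi-limit as a function in its own right. It too is homogeneous, and it too inherits the limiting subgradients. Euler's identity therefore evaluates both limits at once, and the two-scale comparison and the induction disappear. Because the upper limit is also lower semicontinuous, one penalty inequality finishes the proof. No recovery sequence has to be constructed and no envelope differentiated. The same inequality yields a formula for the second derivative from which convexity and duality can be read off.

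The use of Euler's identity for the lower limit is thus found in [9]. Lemma 2.1 is the classical device of Minty [10] and Moreau [11], and its use for the easier implication is standard. The estimates in Lemma 3.1 are of the kind used in [6] and [3, §4]. All of these are proved below.

Section 2 contains the whole proof of [3, Theorem 2.2], followed by the duality result [3, Theorem 2.4]. Sections 3 and 4 recover the saddle function results [3, Theorems 5.2, 5.3 and 5.5]. The main proof quotes no theorem of convex analysis. The others use only textbook facts from [12], which are stated where needed and do not concern convergence.

## 2. Epi-derivatives of Convex Functions

The lower and upper epi-limits of a family of functions $\varphi_t:\mathbb R^n\to\bar{\mathbb R}$, $t>0$, are

$$
\varphi^-(\xi)=\sup_{\varepsilon>0}\,\liminf_{t\downarrow0}\,\inf_{|\xi'-\xi|<\varepsilon}\varphi_t(\xi'),
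\qquad
\varphi^+(\xi)=\sup_{\varepsilon>0}\,\limsup_{t\downarrow0}\,\inf_{|\xi'-\xi|<\varepsilon}\varphi_t(\xi').
\tag{2.1}
$$

Clearly $\varphi^-\le\varphi^+$. Both are lower semicontinuous, since an open ball contains a ball about each of its points. The family *epi-converges* if $\varphi^-=\varphi^+$.

For a family of sets $\Gamma_t$, let $\Gamma^{\rm in}$ consist of the limits as $t\downarrow0$ of selections $\gamma_t\in\Gamma_t$. Let $\Gamma^{\rm out}$ consist of such limits along sequences $t_i\downarrow0$. The sets *converge* if $\Gamma^{\rm in}=\Gamma^{\rm out}$. A multifunction $S$ is *proto-differentiable* at $x$ relative to $v\in S(x)$ if the sets $[\operatorname{gph}S-(x,v)]/t$ converge. Their limit is the graph of the proto-derivative $S'_{x,v}$.

Throughout this section, $f$ is a closed proper convex function on $\mathbb R^n$. For $x$ with $f(x)$ finite and $v\in\mathbb R^n$, put

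$$
\varphi_t(\xi)=[f(x+t\xi)-f(x)-tv\cdot\xi]/t^2 .
\tag{2.2}
$$

One calls $f$ *epi-differentiable* at $x$ if the functions $[f(x+t\xi)-f(x)]/t$ epi-converge to a function that is not $-\infty$ at $0$. It is *twice epi-differentiable* at $x$ relative to $v$ if the functions $\varphi_t$ do so as well. Their limit is then denoted by $\frac12f''_{x,v}$.

For any proper function $\varphi$, we write $q\in\partial\varphi(p)$ if $\varphi(\xi)\ge\varphi(p)+q\cdot(\xi-p)$ for all $\xi$. Adding two such inequalities shows that $\operatorname{gph}\partial\varphi$ is *monotone*: any two of its elements satisfy $(p-p')\cdot(q-q')\ge0$.

In the next two lemmas we assume $v\in\partial f(x)$ and set

$$
\Gamma_t=\operatorname{gph}\partial\varphi_t=[\operatorname{gph}\partial f-(x,v)]/t .
$$

We then have $\varphi_t\ge0=\varphi_t(0)$, and $\varphi_t(s\xi)=s^2\varphi_{st}(\xi)$ for $s>0$. Hence

$$
\varphi^\pm\ge0,\qquad\varphi^\pm(0)=0,\qquad\varphi^\pm(s\xi)=s^2\varphi^\pm(\xi)\quad\text{for }s>0.
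\tag{2.3}
$$

**Lemma 2.1.**

(a) *For every $\xi\in\mathbb R^n$ and $\lambda>0$ there exists $(p,q)\in\Gamma^{\rm out}$ with $p+\lambda q=\xi$.*

(b) *If $\Gamma^{\rm out}$ is contained in a monotone set $M$, then $\Gamma_t$ converges to $M$.*

**Proof.** The function $\varphi_t+|\cdot-\xi|^2/(2\lambda)$ is proper, lower semicontinuous and coercive, so it has a minimizer $p_t$. Put $q_t=(\xi-p_t)/\lambda$. Comparing $p_t$ with $p_t+s(w-p_t)$ for arbitrary $w$, using convexity and letting $s\downarrow0$, we get $(p_t,q_t)\in\Gamma_t$. Since $(0,0)\in\Gamma_t$, we have $p_t\cdot q_t\ge0$, and so $|p_t|^2+\lambda^2|q_t|^2\le|\xi|^2$. Any cluster point as $t\downarrow0$ proves (a).

For (b), take $(p,q)\in M$ and make this construction with $\xi=p+q$ and $\lambda=1$. Every cluster point $(p',q')$ lies in $M$ and satisfies $p'-p=-(q'-q)$. By monotonicity it equals $(p,q)$. Thus $(p_t,q_t)\to(p,q)$, and $M\subset\Gamma^{\rm in}$. $\square$

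**Lemma 2.2.** *If $(p,q)\in\Gamma^{\rm in}$, then $q$ is a subgradient at $p$ of both $\varphi^-$ and $\varphi^+$, and*

$$
\varphi^-(p)=\tfrac12\,p\cdot q=\varphi^+(p).
$$

**Proof.** For $(p_t,q_t)\in\Gamma_t$, the subgradient inequality gives

$$
\inf_{|\xi'-\xi|<\varepsilon}\varphi_t(\xi')\ \ge\ \varphi_t(p_t)+q_t\cdot(\xi-p_t)-\varepsilon|q_t| .
\tag{2.4}
$$

Let $(p_t,q_t)\to(p,q)$. Take lower limits on both sides, or upper limits on both sides, and let $\varepsilon\downarrow0$. For either sign, the result is

$$
\varphi^\pm(\xi)\ge\varphi^\pm(p)+q\cdot(\xi-p)\quad\text{for all }\xi .
$$

With (2.3), the choice $\xi=0$ shows that $\varphi^\pm(p)$ is finite. The choice $\xi=sp$ shows that $s^2\varphi^\pm(p)-s\,p\cdot q$ attains its minimum over $s>0$ at $s=1$. Its derivative there vanishes, so $2\varphi^\pm(p)=p\cdot q$. $\square$

**Theorem 2.3** (Rockafellar). *For a closed proper convex function $f$ on $\mathbb R^n$, the following are equivalent:*

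(a) *$f$ is twice epi-differentiable at $x$ relative to $v$;*

(b) *$v\in\partial f(x)$, and $\partial f$ is proto-differentiable at $x$ relative to $v$.*

*In that case $f''_{x,v}$ is closed, proper, convex, nonnegative and positively homogeneous of degree two, and it vanishes at $0$. Moreover,*

$$
\partial(\tfrac12f''_{x,v})=(\partial f)'_{x,v},
\tag{2.5}
$$

$$
\tfrac12f''_{x,v}(\xi)=\sup\{\,q\cdot\xi-\tfrac12\,p\cdot q\mid (p,q)\in\operatorname{gph}(\partial f)'_{x,v}\}.
\tag{2.6}
$$

**Proof.** Assume (b). Write $\Gamma=\Gamma^{\rm in}=\Gamma^{\rm out}$, and let $h(\xi)$ be the right side of (2.6). By Lemma 2.2, for either sign,

$$
h(\xi)=\sup_{(p,q)\in\Gamma}\{\varphi^\pm(p)+q\cdot(\xi-p)\}.
$$

The minus sign gives $h\le\varphi^-$, because $q\in\partial\varphi^-(p)$. The plus sign, with a pair $(p_\lambda,q_\lambda)$ from Lemma 2.1(a), gives

$$
h(\xi)\ge\varphi^+(p_\lambda)+|\xi-p_\lambda|^2/\lambda .
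$$

If $h(\xi)<\infty$, this forces $p_\lambda\to\xi$ as $\lambda\downarrow0$, and then $h(\xi)\ge\varphi^+(\xi)$ by lower semicontinuity. Thus $\varphi^+\le h\le\varphi^-$ everywhere, and $\varphi_t$ epi-converges to $h$.

The function $h$ is closed and convex as a supremum of affine functions, and its other properties are in (2.3). The first-order quotients are monotone in $t$, so their two epi-limits agree. They majorize $v\cdot\xi$, so their limit is not $-\infty$ at $0$. This proves (a) and (2.6).

Now assume (a), and write $\varphi=\varphi^-=\varphi^+$. If $v\notin\partial f(x)$, then $\varphi_1(w)<0$ for some $w$. For $t\le1$, convexity gives

$$
\varphi_t(t^{1/2}w)=t^{-2}\varphi_1(t^{3/2}w)\le t^{-1/2}\varphi_1(w),
$$

whence $\varphi(0)=-\infty$, which is excluded. So $v\in\partial f(x)$.

For $(p,q)\in\Gamma^{\rm out}$, passing to the limit in (2.4) along a sequence gives $\varphi^+(\xi)\ge\varphi^-(p)+q\cdot(\xi-p)$ for all $\xi$. Hence $\Gamma^{\rm out}\subset\operatorname{gph}\partial\varphi$, and Lemma 2.1(b) yields (b) and (2.5). $\square$

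This completes the main proof. For duality, recall from [12, Theorems 12.2 and 23.5] that the conjugate $f^*$ is closed, proper and convex, that $f^{**}=f$, and that

$$
v\in\partial f(x)\iff f(x)+f^*(v)=x\cdot v\iff x\in\partial f^*(v).
\tag{2.7}
$$

**Theorem 2.4** (Rockafellar). *Twice epi-differentiability of $f$ at $x$ relative to $v$ is equivalent to that of $f^*$ at $v$ relative to $x$. When it holds, $\frac12f''_{x,v}$ and $\frac12(f^*)''_{v,x}$ are mutually conjugate.*

**Proof.** By (2.7), condition (b) of Theorem 2.3 is symmetric in $f$ and $f^*$. This gives the equivalence.

Let $\psi_t$ be the quotients (2.2) for $f^*$, and let $\varphi$ and $\psi$ be the two epi-limits. The inequality $f(x+t\xi)+f^*(v+t\zeta)\ge(x+t\xi)\cdot(v+t\zeta)$ reads $\varphi_t(\xi)+\psi_t(\zeta)\ge\xi\cdot\zeta$. In the limit it gives $\varphi\ge\psi^*$. On the other hand, Lemma 2.2 applied to $f^*$ shows that the term $\frac12p\cdot q$ in (2.6) equals $\psi(q)$. Hence $\varphi\le\psi^*$. Thus $\varphi=\psi^*$, and by symmetry $\psi=\varphi^*$. $\square$

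## 3. Saddle Functions and Their Parents

We use the description of closed proper convex-concave functions $K$ on $\mathbb R^n\times\mathbb R^m$ given in [12, §§33, 34, 37], with the signs of [3]. Their equivalence classes correspond one-to-one to the closed proper convex functions $F$ on $\mathbb R^n\times\mathbb R^m$. With $G(v,y)=-F^*(v,-y)$, the class of $F$ consists of the saddle functions lying between its least and greatest members,

$$
\underline K(x,y)=\sup_v\{G(v,y)+v\cdot x\},\qquad
\overline K(x,y)=\inf_u\{F(x,u)+u\cdot y\}.
\tag{3.1}
$$

Every member $K$ of the class satisfies

$$
F(x,u)=\sup_y\{K(x,y)-u\cdot y\},\qquad
G(v,y)=\inf_x\{K(x,y)-v\cdot x\}.
\tag{3.2}
$$

The functions $F$ and $G$ are the convex and concave *parents* of $K$. A *conjugate* $K^*$ is any member of the class whose convex parent is $-G$. A point $(x,y)$ belongs to $\operatorname{dom}K$ if $K(x,\cdot)<\infty$ and $K(\cdot,y)>-\infty$.

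The set $\partial K(x,y)$ is the product of the subdifferential of the convex function $K(\cdot,y)$ at $x$ and that of the concave function $K(x,\cdot)$ at $y$. By (3.2) and (2.7),

$$
\begin{aligned}
(v,u)\in\partial K(x,y)&\iff F(x,u)+u\cdot y=K(x,y)=G(v,y)+v\cdot x\\
&\iff(v,-y)\in\partial F(x,u).
\end{aligned}
\tag{3.3}
$$

In particular, $\partial K$ depends only on the class. A point where it is nonempty lies in $\operatorname{dom}K$, and all members of the class agree there.

For a family of closed proper saddle functions $k_t$, put

$$
\begin{aligned}
k^+(\xi,\eta)&=\sup_{\varepsilon>0}\ \limsup_{t\downarrow0,\ \eta'\to\eta}\ \inf_{|\xi'-\xi|<\varepsilon}\overline k_t(\xi',\eta'),\\
k^-(\xi,\eta)&=\inf_{\varepsilon>0}\ \liminf_{t\downarrow0,\ \xi'\to\xi}\ \sup_{|\eta'-\eta|<\varepsilon}\underline k_t(\xi',\eta').
\end{aligned}
$$

The family is *modulated* if there is a $\rho\ge0$ such that, for all small $t$,

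$$
\inf_{|\xi|\le\rho}\overline k_t(\xi,\eta)\le\rho(1+|\eta|)\ \text{ for all }\eta,\qquad
\sup_{|\eta|\le\rho}\underline k_t(\xi,\eta)\ge-\rho(1+|\xi|)\ \text{ for all }\xi.
\tag{3.4}
$$

It *epi/hypo-converges* to a closed proper saddle function $k$ if it is modulated and

$$
k^+\le\overline k,\qquad k^-\ge\underline k.
\tag{3.5}
$$

These definitions are symmetric under exchanging the two arguments and changing the sign of the function. Each argument below therefore has a mirror image in which $G$ takes the place of $F$.

**Lemma 3.1.** *Let $k_t$ and $k$ be closed proper saddle functions with convex parents $\varphi_t$ and $P$. Let $\psi_t=\varphi_t^*$.*

(a) *If $\varphi^+\le P$ and $\psi^+\le P^*$, then (3.5) holds.*

(b) *If (3.5) holds, then $\varphi^-\ge P$ and $\psi^-\ge P^*$.*

**Proof.** By (3.1), for every $\omega$,

$$
\inf_{|\xi'-\xi|<\varepsilon}\overline k_t(\xi',\eta')\le
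\inf_{|(\xi',\omega')-(\xi,\omega)|<\varepsilon}\varphi_t(\xi',\omega')+\omega\cdot\eta'+\varepsilon|\eta'| .
$$

Hence $k^+(\xi,\eta)\le\varphi^+(\xi,\omega)+\omega\cdot\eta$. If $\varphi^+\le P$, the infimum over $\omega$ gives $k^+\le\overline k$.

By (3.2), for every $\eta$,

$$
\varphi_t(\xi',\omega')\ge\sup_{|\eta'-\eta|<\varepsilon}\underline k_t(\xi',\eta')-\omega'\cdot\eta-\varepsilon|\omega'| .
$$

Hence $\varphi^-(\xi,\omega)\ge k^-(\xi,\eta)-\omega\cdot\eta$. If $k^-\ge\underline k$, the supremum over $\eta$ gives $\varphi^-\ge P$.

The other halves of (a) and (b) are the mirror images, since the concave parents are $-\psi_t(\zeta,-\eta)$ and $-P^*(\zeta,-\eta)$. $\square$

## 4. Epi/Hypo-derivatives of Saddle Functions

Let $K$ be a closed proper saddle function with parents $F$ and $G$. It is *epi/hypo-differentiable* at $(x,y)\in\operatorname{dom}K$ if the functions

$$
\ell_t(\xi,\eta)=[K(x+t\xi,y+t\eta)-K(x,y)]/t
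$$

epi/hypo-converge. It is *twice epi/hypo-differentiable* there relative to $(v,u)$ if the functions

$$
k_t(\xi,\eta)=[K(x+t\xi,y+t\eta)-K(x,y)-tv\cdot\xi-tu\cdot\eta]/t^2
\tag{4.1}
$$

epi/hypo-converge as well. Their limit is denoted by $\frac12K''_{x,y;v,u}$. Its uniqueness up to equivalence is part of Theorem 4.2. Hypo-derivatives of $G$ are defined as the negatives of epi-derivatives of $-G$.

Since the second-order definition includes a first-order requirement, we settle that first. The following is the sufficiency half of [3, Theorem 5.1].

**Proposition 4.1.** *If $\partial K(x,y)=A\times B$ is nonempty, then $K$ is epi/hypo-differentiable at $(x,y)$.*

**Proof.** We may assume $(x,y)=(0,0)$ and $K(0,0)=0$. Let $\sigma_A$ be the support function of $A$ and $\delta_B$ the indicator of $B$. The class with convex parent $\sigma_A(\xi)+\delta_B(u)$ has the extreme members

$$
\overline\ell(\xi,\eta)=\inf_{u\in B}\sup_{v\in A}\{v\cdot\xi+u\cdot\eta\},\qquad
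\underline\ell(\xi,\eta)=\sup_{v\in A}\inf_{u\in B}\{v\cdot\xi+u\cdot\eta\}.
$$

We show that $\ell_t$ converges to this class.

Fix $u\in B$, so that $F(0,u)=0$ by (3.3). Then $\overline\ell_t(0,\eta)\le u\cdot\eta$, which gives the first half of (3.4). For $w\in\mathbb R^m$ and $0<t<s$, put $u_t=u+(t/s)(w-u)$. By (3.1) and the convexity of $F$,

$$
\overline\ell_t(\xi,\eta')\le F(t\xi,u_t)/t+u_t\cdot\eta'\le F(s\xi,w)/s+u_t\cdot\eta'.
$$

Let $t\downarrow0$ and $\eta'\to\eta$, and then take the infimum over $w$ and $s$. This gives

$$
\ell^+(\xi,\eta)\le\inf_{s>0}\overline K(s\xi,0)/s+u\cdot\eta .
$$

The infimum on the right is the directional derivative at $0$ of the convex function $\overline K(\cdot,0)$. Its lower semicontinuous hull is the support function of the nonempty subdifferential $A$ [12, Theorem 23.2]. Since $\ell^+(\cdot,\eta)$ is lower semicontinuous, for the same reason as in (2.1), we get $\ell^+(\xi,\eta)\le\sigma_A(\xi)+u\cdot\eta$. As $u\in B$ was arbitrary, $\ell^+\le\overline\ell$.

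The mirror argument gives $\ell^-\ge\underline\ell$ and the second half of (3.4). $\square$

**Theorem 4.2** (Rockafellar). *For a closed proper saddle function $K$ on $\mathbb R^n\times\mathbb R^m$, the following are equivalent:*

(a) *$K$ is twice epi/hypo-differentiable at $(x,y)$ relative to $(v,u)$;*

(b) *$(v,u)\in\partial K(x,y)$, and $\partial K$ is proto-differentiable at $(x,y)$ relative to $(v,u)$;*

(c) *$F$ is twice epi-differentiable at $(x,u)$ relative to $(v,-y)$;*

(d) *$G$ is twice hypo-differentiable at $(v,y)$ relative to $(-x,u)$;*

(e) *$K^*$ is twice epi/hypo-differentiable at $(v,u)$ relative to $(x,y)$.*

*In that case, with all derivatives taken at these points, $\frac12K''$ is unique up to equivalence, has parents $\frac12F''$ and $\frac12G''$, is conjugate to $\frac12(K^*)''$, and satisfies*

$$
\partial(\tfrac12K'')=(\partial K)'.
\tag{4.2}
$$

*It has a saddle point at the origin with value $0$, and the least and greatest members of its class are positively homogeneous of degree two.*

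**Proof.** By (3.3), a fixed invertible linear map carries the subdifferential graph of a convex parent onto that of its saddle function. Theorems 2.3 and 2.4 therefore show that (b), (c) and (d) are equivalent.

Let $\varphi_t$ be the convex parent of the function (4.1), and let $\psi_t=\varphi_t^*$. Whenever $(v,u)\in\partial K(x,y)$, formulas (3.2) and (3.3) give

$$
\begin{aligned}
\varphi_t(\xi,\omega)&=[F(x+t\xi,u+t\omega)-F(x,u)-tv\cdot\xi+ty\cdot\omega]/t^2,\\
-\psi_t(\zeta,-\eta)&=[G(v+t\zeta,y+t\eta)-G(v,y)+tx\cdot\zeta-tu\cdot\eta]/t^2 .
\end{aligned}
\tag{4.3}
$$

Thus $\varphi_t$ and $\psi_t$ are then the quotients (2.2) for $F$ and $F^*$.

Assume (c). By Theorem 2.4, $\varphi_t$ and $\psi_t$ epi-converge to $\frac12F''$ and its conjugate. Lemma 3.1(a) gives (3.5) for the class with convex parent $\frac12F''$. Condition (3.4) holds with $\rho=0$, because $\varphi_t(0,0)=\psi_t(0,0)=0$. Together with Proposition 4.1, this proves (a).

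Assume (a), and let $k$ be any epi/hypo-limit of $k_t$, with convex parent $P$. We first show that $(v,u)\in\partial K(x,y)$. Fix $\eta$ and apply (3.4) at $\eta/t$. For small $t$ there are points $\xi_t$ with $|\xi_t|\le\rho$ and

$$
\underline k_1(t\xi_t,\eta)\le t^2\,\overline k_t(\xi_t,\eta/t)\le(\rho+1)t^2+\rho t|\eta| .
$$

The function $\underline k_1(\cdot,\eta)$ is lower semicontinuous by (3.1), so $\underline k_1(0,\eta)\le0$. Taking the supremum over $\eta$ gives $F(x,u)+u\cdot y\le K(x,y)$. The mirror argument gives $K(x,y)\le G(v,y)+v\cdot x$. The reverse inequalities always hold by (3.2), so (3.3) and (4.3) apply.

On $\Gamma_t=\operatorname{gph}\partial\varphi_t$ we have $\varphi_t(p)+\psi_t(q)=p\cdot q$, where both terms on the left are nonnegative. By Lemma 3.1(b), every $(p,q)\in\Gamma^{\rm out}$ therefore satisfies

$$
P(p)+P^*(q)\le\varphi^-(p)+\psi^-(q)\le p\cdot q .
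$$

Thus $\Gamma^{\rm out}\subset\operatorname{gph}\partial P$. By Lemma 2.1(b) the sets $\Gamma_t$ converge, and Theorem 2.3 gives (c).

In view of Theorem 2.4, the inequalities of Lemma 3.1(b) now read $\frac12F''\ge P$ and $(\frac12F'')^*\ge P^*$. Conjugation reverses order, so $P=\frac12F''$. This proves uniqueness and identifies the convex parent. By (4.3), the concave parent is $\frac12G''$. Formula (4.2) is the image of (2.5) under the linear map mentioned at the start. Both parents are positively homogeneous of degree two and vanish at the origin, so the last assertion of the theorem follows from (3.1).

Finally, apply the equivalence of (a) and (c) to $K^*$, whose convex parent is $-G$. It shows that (e) is equivalent to (d), and that $\frac12(K^*)''$ has convex parent $-\frac12G''$. Hence $\frac12(K^*)''$ is conjugate to $\frac12K''$. $\square$
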